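\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\mk}[1]{\langle\!\langle #1\rangle\!\rangle}

\title{Robust sparse estimators are soft-thresholded Gaussian vectors:\\
state evolution in total variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State evolution predicts that coordinate averages of an $l_1$-penalized M-estimator behave like those of a soft-thresholded Gaussian vector, when the sample size $n$ and the dimension $p$ are proportional. We strengthen this prediction in two ways: it holds for the law of the whole vector, and it does not need proportionality. For Gaussian designs and convex Lipschitz losses, differentiable or not, we couple the estimator so that it \emph{equals} a soft-thresholded Gaussian vector, whose noise level and threshold are explicit small random perturbations of the state evolution values. Up to logarithmic factors, the coupling fails with probability at most $k^{-1/4}$, where $k$ is the predicted model size. The errors need no moments, and $p$ may be any power of $n$. In the proportional regime the estimator and the state evolution model are mutually contiguous. In the sparse regime their total variation distance tends to zero, and relative efficiency is given by Huber's classical formula.
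\end{abstract}

\section{Introduction}

Data sets with more variables than observations seldom have well-behaved errors. Their analysis calls for a penalty that selects variables and a loss that resists outliers. In fixed dimension, the choice of loss rests on a complete description of the estimator: it is approximately Gaussian, with the variance found by Huber (1973). El Karoui et al.\ (2013) and Donoho and Montanari (2016) showed that this variance changes once the dimension is comparable to the sample size. With a penalty, it is less clear what should replace the Gaussian law itself.

We consider the model $Y=Ax_0+W$, with $A\in\RR^{n\times p}$ and $s=\|x_0\|_0$, and the estimator
\begin{equation}\label{est}
\hat x=\arg\min_{x\in\RR^p}\ \sum_{i=1}^n\rho(Y_i-A_i^Tx)+\lambda\|x\|_1,\qquad\lambda>0 .
\end{equation}
Bradic (2015) analyzed \eqref{est} through robust approximate message passing, building on the work of Bayati and Montanari (2012) on the Lasso. Theorem 3 of that paper states that, when $n$, $p$ and $s$ are proportional and $\psi$ is pseudo-Lipschitz,
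\begin{equation}\label{old}
\frac1p\sum_{j=1}^p\psi(\hat x_j,x_{0,j})\longrightarrow\EE\,\psi\bigl(\eta(X_0+\tau Z;\theta),X_0\bigr).
\end{equation}
Here $\eta$ is soft thresholding, $Z$ is standard normal, $X_0$ has the limiting law of the signal, and $(\tau,\theta)$ solves the state evolution equations.

Much has been added since. Thrampoulidis, Abbasi and Hassibi (2018) found the limiting error for general convex losses and penalties, and Bellec and Koriyama (2023) settled existence and uniqueness for the limiting equations. For the Lasso, Miolane and Montanari (2021) and Celentano, Montanari and Wei (2023) gave finite-sample results for Lipschitz functions of the estimator and for its sparsity. Han and Shen (2023) and Zhang et al.\ (2026) treat non-Gaussian designs. Normal limits for regularized M-estimators appear in Bellec, Shen and Zhang (2022) and Louart (2026). The sparse regime $s\log p\ll n$ has a separate literature. It contains error rates for penalized quantile regression (Belloni and Chernozhukov, 2011) and, for smooth losses, approximations in norm by a thresholded vector (Javanmard and Montanari, 2018; Bellec and Kuchibhotla, 2019).

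These results concern particular classes of statistics, or closeness in a norm. They do not determine the probability of a general event, for instance one about the selected model. Is the law of $\hat x$ on $\RR^p$ really that of a thresholded Gaussian vector? Does a single description cover the proportional and the sparse regimes? To our knowledge, no total variation result of this kind is available for a Gaussian design with $p>n$.

We answer both questions. Our main result, Theorem \ref{main}, gives a coupling with $Z\sim N(0,I_p)$ such that
\[
\PP\bigl\{\hat x=\eta(x_0+\tilde\tau Z;\tilde\theta)\bigr\}\ \ge\ 1-C\,(2+\lambda+\log n)^C\,k^{-1/4}.
\]
Here $k$ is the model size predicted by state evolution, and the scalars $\tilde\tau,\tilde\theta$ are explicit small perturbations of $\tau,\theta$. Given two bounds on the state evolution solution, the constant does not depend on $p/n$ or $x_0$. In the sparse regime the perturbation can be dropped. In the proportional regime, dropping it gives a contiguous law. This yields \eqref{old} in probability, with error $O_P(p^{-1/2})$ around its finite-sample centering.

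The proof starts from an exact formula for the law of $\hat x$. Obtaining a density from optimality conditions is an old idea; see Koenker and Bassett (1978), Skovgaard (1990) and, for the Lasso with a fixed design, Zhou (2014). Closest to our formula are the Kac--Rice computations of Maillard, Ben Arous and Biroli (2020) and Asgari, Montanari and Saeed (2025). The latter lift the optimality conditions to a constraint manifold in a larger space, as we do. Both works concern smooth losses and exponential accuracy. We also use Gaussian conditioning as in Bayati and Montanari (2011). What gives total variation accuracy here is an identity: to leading order, the weight in the exact formula equals the Jacobian of the state evolution equations. A small neighborhood of their solution therefore carries mass close to one. As in Scheff\'e's lemma, nothing outside it has to be estimated.

We write $\|\cdot\|$ for the Euclidean norm, $u\cdot e$ for the inner product and $|\xi|$ for the number of ones in a binary vector. The densities of $N(0,\sigma^2)$ and $N(0,\Sigma)$ are $\phi_\sigma$ and $\phi_\Sigma$, and $\phi=\phi_1$. The total variation distance between the laws of two random elements is $\TV$.

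Section \ref{sec:loss} introduces the losses and the conditions. Section \ref{sec:se} defines state evolution and its randomized version. Section \ref{sec:theory} states the main results, and Section \ref{sec:re} applies them to relative efficiency. All proofs are in Section \ref{sec:proofs}.

\section{Robust Loss Functions and Their Graphs}\label{sec:loss}

For a convex loss $\rho$ and $b>0$, the proximal map and the effective score are
\[
\Prox(z,b)=\arg\min_r\{b\rho(r)+(r-z)^2/2\},\qquad\Phi(z;b)=z-\Prox(z,b).
\]
Both are nondecreasing and $1$-Lipschitz in $z$. As $z$ runs through $\RR$, the point $(r,u)=(\Prox(z,b),\Phi(z;b)/b)$ runs once through the graph $\{u\in\partial\rho(r)\}$, and $dz=dr+b\,du$.

We attach a mark $\xi\in\{0,1\}$ to each point of the graph. We use the measure $dr$ when $\xi=0$ and $du$ when $\xi=1$, and denote its $n$-fold product by $\mathfrak r$. The mark takes the place of the second derivative of $\rho$, which need not exist.

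\begin{example}[Absolute Deviation and Quantile Losses]
The measure $du$ lives on the vertical segment $r=0$. The marked observations are those that the fit interpolates.
\end{example}

\begin{example}[Huber Loss]
Observations in the quadratic zone may carry either mark. All others have $\xi=0$.
\end{example}

On the graph $\{v\in\lambda\partial|x|\}$ of the penalty, we use $dv$ when $x=0$ and $dx$ when $x\ne0$. We denote the $p$-fold product by $\mathfrak c$. Throughout,
\[
h=x-x_0,\qquad e=w-r,\qquad\zeta_j=1\{x_j\ne0\},\qquad S=\{j:\zeta_j=1\},\qquad I=\{i:\xi_i=1\},
\]
where $w$ is the value of the error vector. The following conditions are always in force.

\medskip\noindent{\bf Condition (R)}: The loss $\rho$ is convex and Lipschitz, and $0$ is its only minimizer.

\medskip\noindent{\bf Condition (D)}: The errors $W_i$ are i.i.d.\ with a bounded Lipschitz density $f$, and $f(0)>0$.

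\medskip\noindent{\bf Condition (A)}: The entries of $A$ are i.i.d.\ $N(0,1/n)$ and independent of $W$. The vector $x_0$ is deterministic.

\medskip
In contrast to Bradic (2015), we need no decomposition of $\rho'$, no centering of the errors and no limiting law for $x_0$. We add the unique minimizer, and ask that $f$ be positive there. We put $\beta_0^2=\EE\rho'(W_1)^2>0$.

\section{Randomized State Evolution}\label{sec:se}

State evolution matches two models with independent coordinates. They have four positive parameters $(\sigma,b,\beta,a)$, and we always write $\tau=\beta/a$ and $\theta=\lambda/a$.

\medskip\noindent{\bf Residual Model}: Let $z=W+\sigma G$, with $G\sim N(0,I_n)$ independent of $W$. Put $r=\Prox(z,b)$ and $u=\Phi(z;b)/b$, so that $e=bu-\sigma G$. Given $(W,G)$, draw independent marks with $\PP(\xi_i=1)=\partial_1\Phi(z_i;b)$. The density of $(w,r,u,\xi)$ with respect to $dw\,d\mathfrak r$ is
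\[
R_{\sigma,b}=\prod_{i=1}^nf(w_i)\,b^{\xi_i}\phi_\sigma(bu_i-e_i).
\]
Let $M_r=(\|u\|^2,u\cdot e,|\xi|)$, with mean $m_r(\sigma,b)$.

\medskip\noindent{\bf Estimation Model}: Let $x=\eta(x_0+\tau Z;\theta)$ and $v=\beta Z-ah$, with $Z\sim N(0,I_p)$. The density of $(x,v)$ with respect to $\mathfrak c$ is
\[
Q_{\beta,a}=\prod_{j=1}^pa^{\zeta_j}\phi_\beta(v_j+ah_j).
\]
Let $M_c=(\|h\|^2,h\cdot v,|\zeta|)$, with mean $m_c(\beta,a)$.

\medskip\noindent{\bf Matching}: The state evolution equations are $F=0$, where
\[
F=\bigl(\EE\|h\|^2-n\sigma^2,\ \ \EE\|u\|^2-n\beta^2,\ \ \EE\,u\cdot e-\EE\,h\cdot v,\ \ \EE|\xi|-\EE|\zeta|\bigr).
\]
Gaussian integration by parts gives, for all parameter values,
\begin{gather}
\EE\,u\cdot e=b\,\EE\|u\|^2-\frac{\sigma^2}{b}\EE|\xi|,\qquad
\EE\,h\cdot v=\frac{\beta^2}{a}\EE|\zeta|-a\,\EE\|h\|^2,\label{stein}\\
F_3=aF_1+bF_2-\frac{\sigma^2}{b}(\EE|\xi|-nab)-\frac{\beta^2}{a}(\EE|\zeta|-nab).\label{F3}
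\end{gather}
Hence $\EE|\xi|=\EE|\zeta|=nab$ at a solution. We call this number $k$, and put $\kappa=k/n$ and $N=n\sigma^2$. The equations then read
\begin{gather*}
N=\EE\|\eta(x_0+\tau Z;\theta)-x_0\|^2,\qquad k=\EE\|\eta(x_0+\tau Z;\theta)\|_0,\\
\kappa=\EE\,\partial_1\Phi(W_1+\sigma G_1;b),\qquad
\tau^2=\kappa^{-2}\EE\,\Phi(W_1+\sigma G_1;b)^2,\qquad\theta=\lambda b/\kappa .
\end{gather*}
These are the fixed point equations of Bradic (2015) at finite $n$ and $p$, with the ratio $\omega/\delta$ there read as the number $\kappa$ of \emph{selected} variables per observation.

\medskip\noindent{\bf Condition (S)}: $(\sigma,b,\beta,a)$ solves $F=0$, with $\sigma\le K$ and $\kappa\le1-1/K$ for a constant $K$.

\medskip
In words, the predicted out-of-sample error is bounded and the predicted model is not saturated. The next lemma verifies this in the two standard regimes. Existence and uniqueness are studied by Bellec and Koriyama (2023). We give a direct proof of existence because we need uniform bounds; uniqueness is not used.

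\begin{lemma}\label{exist}
The equations $F=0$ have a solution for all $n,p,\lambda,x_0$. Moreover:
\begin{itemize}
\item[(i)] If $p/n$ and $\lambda$ lie in $[1/M,M]$ and $\|x_0\|_1\le Mn$, then every solution satisfies {\rm(S)} and $k\ge n/K$, with $K=K(M,\rho,f)$.
\item[(ii)] For each $\epsilon>0$ there are $c_0,C>0$, depending on $(\epsilon,\rho,f)$, such that if $s\ge1$, $\lambda\ge(1+\epsilon)\beta_0\sqrt{2\log(ep/s)}$ and $s\lambda^2\le c_0n$, then some solution satisfies {\rm(S)} with $K=2$, $k\le2s$ and $N\le Cs\lambda^2$.
\end{itemize}
\end{lemma}

\noindent{\bf Randomization}: Fix a solution satisfying (S). We take one Newton step for a noisy version of $F=0$. Let $J$ be the Jacobian of $F$ with respect to $(\log\sigma,\log b,\log\beta,\log a)$; it is invertible by Lemma \ref{jac}. At the solution, let $\Delta_c=M_c-m_c$, which is a function of $Z$, and let $\Sigma=\Cov(M_r)$. Draw $\Delta_r\sim N(0,\Sigma)$ independently of $Z$, and set
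\begin{equation}\label{newton}
(\tilde y_\sigma,\tilde y_b,\tilde y_\beta,\tilde y_a)^T=-J^{-1}\bigl(\Delta_{c,1},\ \Delta_{r,1},\ \Delta_{r,2}-\Delta_{c,2},\ \Delta_{r,3}-\Delta_{c,3}\bigr)^T.
\end{equation}
Let $(\tilde x,\tilde v)$ be the output of the estimation model with parameters $(\beta e^{\tilde y_\beta},ae^{\tilde y_a})$ and the same $Z$. Thus
\[
\tilde x=\eta(x_0+\tilde\tau Z;\tilde\theta),\qquad\tilde\tau=\tau e^{\tilde y_\beta-\tilde y_a},\qquad\tilde\theta=\theta e^{-\tilde y_a}.
\]

\section{Theoretical Considerations}\label{sec:theory}

\subsection{The exact law of the penalized M-estimator}

A vector $x$ solves \eqref{est} if and only if there are $r,u,v$ with
\begin{equation}\label{kkt}
u_i\in\partial\rho(r_i),\qquad v_j\in\lambda\partial|x_j|,\qquad r+Ah=W,\qquad A^Tu=v .
\end{equation}
For a configuration with $|\xi|=|\zeta|=d\ge2$, put
\[
\sigma_h=\frac{\|h\|}{\sqrt n},\quad\beta_u=\frac{\|u\|}{\sqrt n},\quad m=\frac{h\cdot v}{\|h\|\|u\|},\quad t_u=\frac{\|u_I\|^2}{\|u\|^2},\quad t_h=\frac{\|h_S\|^2}{\|h\|^2}.
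\]
Let $e_\parallel$ be the signed component of $e_I/\sigma_h$ along $u_I$, and let $e_\perp$ be the norm of its orthogonal part. Define $v_\parallel$ and $v_\perp$ in the same way from $v_S/\beta_u$ and $h_S$. Set
\begin{align}
D={}&\frac{\bigl(\sqrt{t_h}\,e_\parallel+\sqrt{t_u}\,v_\parallel-m\sqrt{nt_ut_h}\bigr)^2+(1-t_u)(1-t_h)}{d}\nonumber\\
&+\frac{\bigl[t_he_\perp^2+(d-1)(1-t_h)\bigr]\bigl[t_uv_\perp^2+(d-1)(1-t_u)\bigr]}{d(d-1)}.\label{D}
\end{align}

\begin{theorem}\label{exact}
Almost surely, \eqref{kkt} has exactly one solution $(\hat r,\hat u,\hat x,\hat v)$. On the set $\{d=\|x\|_0\ge2\}$, the density of $(\hat x,\hat v)$ with respect to $\mathfrak c$ is
\begin{equation}\label{law}
n^2\int_0^\infty\!\!\int_0^\infty\!\!\int_{|\xi|=d}\int_{u\cdot e=h\cdot v}(a\sigma_h^2+b\beta_u^2)\,D\,Q_{\beta_u,a}\,R_{\sigma_h,b}\,\frac{dH(w)}{\|u\|}\,d\mathfrak r\,da\,db,
\end{equation}
where $H$ is surface measure on the indicated hyperplane.
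\end{theorem}

Thus, in every dimension, the estimator is a weighted mixture of the two models, restricted to the set where the four matching equations hold without expectations.

\subsection{State evolution in total variation}

From now on $(\sigma,b,\beta,a)$ is a solution satisfying (S), unless stated otherwise. We put $L=2+\lambda+\log n$. Constants $c,C>0$ depend only on $(\rho,f,K)$.

\begin{theorem}\label{main}
Under Conditions {\rm(R), (D), (A)} and {\rm(S)}, for all $n,p,\lambda$ and $x_0$,
\[
\TV\bigl((\hat x,\hat v),(\tilde x,\tilde v)\bigr)\le CL^Ck^{-1/4}.
\]
Moreover, with probability at least $1-CL^Ck^{-1/4}$,
\[
\Bigl|\frac{\tilde\tau}{\tau}-1\Bigr|+\Bigl|\frac{\tilde\theta}{\theta}-1\Bigr|\le\frac{CL^C}{\sqrt N},\qquad
\bigl|\|\hat x-x_0\|^2-N\bigr|+\bigl|\|\hat x\|_0-k\bigr|\le CL^C\sqrt k .
\]
\end{theorem}

Lemma \ref{scalar} shows that $k\le CL^2N$. State evolution therefore predicts the squared error and the model size with vanishing relative error, once $k$ exceeds a fixed power of $L$. For the usual choice $\lambda=O(\sqrt{\log p})$, this is a power of $\log(np)$. When the problem is sparse, no randomization is needed.

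\begin{theorem}\label{sparse}
Under the conditions of Theorem \ref{main},
\[
\TV\bigl(\hat x,\ \eta(x_0+\tau Z;\theta)\bigr)\le CL^C\Bigl(k^{-1/4}+\sqrt{(s+k)/n}\Bigr).
\]
\end{theorem}

Up to this error, all $p$ coordinates of $\hat x$ are independent. For example, the number of false discoveries is binomial with parameters $p-s$ and $\PP(|Z_1|>\theta/\tau)$, and is independent of the estimates on the true support.

\subsection{Asymptotic mean squared error in the proportional regime}

\begin{corollary}\label{prop}
Assume the hypotheses of Lemma \ref{exist}(i), let $n\to\infty$, and put $x^*=\eta(x_0+\tau Z;\theta)$.
\begin{itemize}
\item[(i)] For all Borel sets $E_n\subset\RR^p$, $\PP(\hat x\in E_n)\to0$ if and only if $\PP(x^*\in E_n)\to0$.
\item[(ii)] For every deterministic set $B$ of $q$ coordinates, $\TV(\hat x_B,x^*_B)\le CL^Cn^{-1/4}+C\sqrt{q/n}$.
\item[(iii)] If also $\|x_0\|^2=O(n)$, then for every pseudo-Lipschitz $\psi$ of order two,
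\[
\frac1p\sum_j\psi(\hat x_j,x_{0,j})=\frac1p\sum_j\EE\psi(x^*_j,x_{0,j})+O_P(p^{-1/2}).
\]
\end{itemize}
The constants may also depend on $M$.
\end{corollary}

Part (iii) is a quantitative form of \eqref{old}. It is one instance of part (i), which transfers every property that holds with probability tending to one, with no continuity requirement.

Our results use the Gaussian design in an essential way. Theorems \ref{main} and \ref{sparse} are uninformative for bounded $k$, and we do not claim that the exponent $1/4$ is optimal.

\section{Relative Efficiency}\label{sec:re}

By Theorem \ref{sparse}, the loss affects a sparse estimator only through $(\tau,\theta)$. Comparing two losses by any bounded criterion thus reduces to comparing two Gaussian sequence models. It remains to identify the noise level. Let
\[
V(\rho,f)=\frac{\EE\rho'(W_1)^2}{\bigl(\int f\,d\rho'\bigr)^2}
\]
be Huber's asymptotic variance.

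\begin{corollary}\label{eff}
Fix $\epsilon>0$. Suppose that $n^\epsilon\le s\le n^{1-\epsilon}$, $p\ge n$, and $\lambda=\alpha\beta_0$ with
$(1+\epsilon)\sqrt{2\log(ep/s)}\le\alpha\le(\log n)^{1/\epsilon}$.
Suppose also that $\min\{|x_{0,j}|:x_{0,j}\ne0\}/\lambda\to\infty$. Then, for the solution in Lemma \ref{exist}(ii),
\[
\TV\bigl(\hat x,\eta(x_0+\tau Z;\theta)\bigr)\to0,\qquad\tau^2\to V(\rho,f),\qquad
\frac{\|\hat x-x_0\|^2}{s\alpha^2}\overset{P}{\longrightarrow}V(\rho,f).
\]
\end{corollary}

At a common standardized threshold $\alpha$, the relative efficiency of two losses is the classical ratio of their variances. In particular, for Laplace errors the noise variance $\tau^2$ of penalized least absolute deviations tends to the inverse Fisher information. The additional Gaussian component found in the proportional regime vanishes here, even when $p$ is a large power of $n$.

\section{Technical Proofs}\label{sec:proofs}

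We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le CL^CY$; for vectors this is read coordinatewise. If $X$ is a statistic of one of the two models, the bound may fail on an event of probability $Cn^{-10}$, for each fixed parameter value. The symbols $\partial_\sigma,\partial_b,\partial_\beta,\partial_a$ denote derivatives with respect to the \emph{logarithms} of the parameters. Parameters are \emph{nearby} if their logarithms differ from those of the solution by $O_\prec(k^{-1/2})$.

Theorems \ref{main} and \ref{sparse} are trivial unless $k$ exceeds a large fixed power of $L$. We assume this in their proofs and in Lemmas \ref{deriv} and \ref{llt}. Lemmas \ref{scalar}--\ref{llt} are in Section \ref{sec:aux}; their proofs do not use Lemma \ref{exist} or the theorems.

\subsection{Proofs for Section \ref{sec:se}}

\begin{proof}[Proof of Lemma \ref{exist}]
Given $(\sigma,b)$, define $\beta^2=\EE u_1^2$, $\kappa=\EE\xi_1$ and $a=\kappa/b$. Then $F_2=0$, and \eqref{F3} gives $F_3=aF_1+\beta^2F_4/a$. It remains to solve $F_1=F_4=0$. Every problem satisfies the hypotheses of (i) for some $M$, so we assume them. We omit the row index.

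\emph{Large $b$.} Suppose that $b/(1+\sigma)\to\infty$. On $\{|z|\le t(1+\sigma)\}$, with $t$ fixed, $|u|\le|z|/b\to0$, and hence $r\to0$ uniformly by (R). Since $z$ has density at most $\|f\|_\infty$ and $1-\kappa=\EE\,\partial_1\Prox(z,b)$, we get $\kappa\to1$, $\beta\to0$ and $a\to0$. By Markov's inequality, $\EE|\zeta|\le(a\|x_0\|_1+p\beta)/\lambda=o(n)$. Thus $F_4>0$ whenever $b\ge C(1+\sigma)$.

\emph{Large $\sigma$.} Suppose that $F_4=0$ and $F_1\ge0$. Then $b\le C(1+\sigma)$ and $F_3\ge0$, so
$\EE[ue]\ge\EE\,h\cdot v/n\ge-\lambda\|x_0\|_1/n\ge-M^2$.
Take $t\ge1$ with $\PP(|W|\le t)\ge1/2$, and let $\sigma\ge t$. On $\{|W|\le t\}$ we have $ue\le Ct-ur$, $ur\ge c(|r|-1)_+$ and $|r|\ge\sigma(|G|-C)$. On the complement, $|ue|\le C\sigma(1+|G|)$. Therefore
\[
\EE[ue]\le Ct-c\sigma+C\sigma\,\PP(|W|>t).
\]
Choosing $t$ large shows that $\sigma\le K_1(M,\rho,f)$.

\emph{Existence.} Fix $\sigma_1>K_1$. For $\sigma\le\sigma_1$ we have $F_4>0$ at some large $b_1$. By Lemma \ref{scalar}(a,c), $\EE|\zeta|$ and $\EE\|h\|^2$ are bounded below on $(0,\sigma_1]\times(0,b_1]$, and $\kappa\le Cb$. So $F_4<0$ at some small $b_0$, and $F_1>0$ at some small $\sigma_0$. At $\sigma_1$, we have $F_1<0$ wherever $F_4=0$. By compactness, $F_1-M'(\sigma-\sigma_0)|F_4|$ is negative on that whole side of $[\sigma_0,\sigma_1]\times[b_0,b_1]$ for large $M'$. This function and $F_4$ are continuous, and each has opposite signs on its own pair of opposite sides. The Poincar\'e--Miranda theorem gives a common zero.

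(i) We have shown that $\sigma,b\le C$ at every solution. Lemma \ref{scalar}(a,c) gives $k\ge cn$ and $\sigma\ge c$. The density of $z$ is then bounded below on each fixed interval $[-t,t]$. Since $\Prox(t,b)-\Prox(-t,b)\ge2t-C$, it follows that $1-\kappa\ge c$.

(ii) As $\sigma,b\to0$, $u\to\rho'(W)$ almost surely. Choose $\sigma_1,b_1\le1$ such that $\beta\le(1+\epsilon)\beta_0$ on $(0,\sigma_1]\times(0,b_1]$. There $a,\beta\asymp1$ and $pe^{-\lambda^2/2\beta^2}\le s$. Both $\PP(|Z_1|>t)$ and $\EE\eta(Z_1;t)^2$ are at most $e^{-t^2/2}$, and $|h_j|\le\theta+\tau|Z_j|$. Hence $\EE|\zeta|\le2s$ and $\EE\|h\|^2\le Cs\lambda^2$. For small $c_0$, this gives $F_4>0$ at $b_1$, $F_1<0$ at $\sigma_1$ and $2s\le n/2$. Choose $\sigma_0,b_0$ as before and apply the same theorem.
\end{proof}

\subsection{Proofs for Section \ref{sec:theory}}

\begin{proof}[Proof of Theorem \ref{exact}]
\emph{Step 1: change of variables.} The objective is coercive, so \eqref{kkt} has a solution. Parametrize the two graphs by $z=r+u$ and $\bar z=x+v$. The solutions $(x,u)$ are the saddle points of a convex--concave function, and $(z,\bar z)$ is affine in $(x,u)$ on this set. Hence the solutions form a convex set in the coordinates $(z,\bar z)$. A solution with $u=0$ has $v=0$, $x=0$ and $Y=r=0$, which has probability zero.

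On the open set $\{u_i\ne0\}$, the last two equations of \eqref{kkt} determine the row $A_i$ and the vector $W$ from $(z,\bar z)$ and the other rows $A_{-i}$. This defines a locally Lipschitz map $\Theta:(z,\bar z,A_{-i})\mapsto(W,A)$ between spaces of equal dimension. The derivative of $(r+Ah-W,A^Tu-v)$ in $(W,A_i)$ has determinant $\pm u_i^p$. Differentiating in $(z,\bar z)$, and removing the coordinates outside $S$, gives almost everywhere
\[
|u_i|^p\,|\det\nabla\Theta|
=\left|\det\begin{pmatrix}\operatorname{diag}(r')&A_S\\A_S^T\operatorname{diag}(u')&0\end{pmatrix}\right|
=\sum_{I:\,\#I=d}\det(A_{I,S})^2\prod_{l\in I}u'_l\prod_{l\notin I}r'_l .
\]
Primes denote derivatives in $z_l$. The second equality follows from multilinearity in the first $n$ columns.

The area formula (Federer, 1969, Theorem 3.2.5) states that $\int g\,|\det\nabla\Theta|=\int\sum_{\Theta^{-1}(\cdot)}g$ for Borel $g\ge0$. Applied to compact sets, it shows that almost every $(W,A)$ has countably many solutions. By convexity there is exactly one.

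Now apply the formula on the set where $i$ is the first index with $u_i\ne0$, and sum over $i$. The products of derivatives turn $dz$ into $d\mathfrak r$, and $d\bar z=d\mathfrak c$. Integrating the density of $A$ against $|u_i|^{-p}dA_{-i}$ produces the density of $A^Tu\sim N(0,\beta_u^2I_p)$ at $v$, times a conditional expectation. The density of $(\hat x,\hat v)$ is therefore
\begin{equation}\label{kr}
\int_{|\xi|=d}\ \prod_j\phi_{\beta_u}(v_j)\ \EE\Bigl[\det(A_{I,S})^2\prod_if\bigl(r_i+(Ah)_i\bigr)\Bigm|A^Tu=v\Bigr]\,d\mathfrak r .
\end{equation}

\emph{Step 2: conditioning.} Given $A^Tu=v$, the vector $e=Ah$ lies on $\{u\cdot e=h\cdot v\}$ and has surface density
\begin{equation}\label{surf}
\sqrt{2\pi}\,\sigma_h\,\exp(nm^2/2)\prod_i\phi_{\sigma_h}(e_i).
\end{equation}
Given also $Ah=e$, the matrix $A$ has the law of
\[
\frac{eh^T}{\|h\|^2}+\frac{uv^T}{\|u\|^2}-m\frac{uh^T}{\|u\|\|h\|}+P_u^\perp\tilde AP_h^\perp ,
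\]
where $\tilde A$ is a fresh copy of $A$ and $P^\perp$ projects onto the orthogonal complement. Choose orthonormal bases of $\RR^I$ and $\RR^S$ whose first vectors point along $u_I$ and $h_S$. In these bases $\sqrt nA_{I,S}$ has independent Gaussian entries:
\begin{itemize}
\item the corner has mean $\sqrt{t_h}e_\parallel+\sqrt{t_u}v_\parallel-m\sqrt{nt_ut_h}$ and variance $(1-t_u)(1-t_h)$;
\item the rest of the first column has a mean of squared norm $t_he_\perp^2$ and variances $1-t_h$;
\item the rest of the first row has a mean of squared norm $t_uv_\perp^2$ and variances $1-t_u$;
\item the remaining block is standard Gaussian.
\end{itemize}
The determinant and the cofactors of the last block are mutually orthogonal in $L^2$, with second moments $(d-1)!$ and $(d-2)!$. Expansion along the first row and column shows that the conditional mean of $\det(A_{I,S})^2$ is $d!\,n^{-d}D$.

\emph{Step 3: the mixture.} Put $\bar a=a\sigma_h/\beta_u$ and $\bar b=b\beta_u/\sigma_h$. On the hyperplane,
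\[
Q_{\beta_u,a}R_{\sigma_h,b}=(\bar a\bar b)^d\exp\Bigl\{-n\bar a\bar b-\frac n2(\bar b-\bar a-m)^2+\frac{nm^2}2\Bigr\}\prod_j\phi_{\beta_u}(v_j)\prod_if(w_i)\phi_{\sigma_h}(e_i).
\]
The map $(a,b)\mapsto(\bar b-\bar a,\bar a\bar b)$ is a bijection from $(0,\infty)^2$ onto $\RR\times(0,\infty)$, with Jacobian $\bar a+\bar b$. Hence
\[
\iint(\bar a+\bar b)(\bar a\bar b)^d\exp\Bigl\{-n\bar a\bar b-\frac n2(\bar b-\bar a-m)^2\Bigr\}da\,db=\sqrt{\frac{2\pi}{n}}\,\frac{d!}{n^{d+1}}.
\]
Combining this with \eqref{kr}, \eqref{surf} and $\|u\|=\sqrt n\beta_u$ gives \eqref{law}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $y=(y_b,y_\beta,y_a)$, put $b_y=be^{y_b}$, $\beta_y=\beta e^{y_\beta}$ and $a_y=ae^{y_a}$. Let $X(y,Z)=(x,v)$ be the output of the estimation model with parameters $(\beta_y,a_y)$. With $m_c$ and all derivatives evaluated at the solution, define
\begin{gather*}
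T=M_c(X(y,Z))-m_c,\qquad T^0=\Delta_c+y_\beta\partial_\beta m_c+y_a\partial_am_c,\\
\Lambda(y,T)=(2n\beta^2y_\beta,\,T_2,\,T_3)-\frac{T_1}{2N}\,\partial_\sigma m_r-y_b\,\partial_bm_r .
\end{gather*}

\emph{Step 1: the law of the randomization.} Multiply \eqref{newton} by $J$. The first equation says that $\tilde y_\sigma=T^0_1/(2N)$, and the other three say that $\Lambda(\tilde y,T^0)=\Delta_r$. Thus the law $\Pi$ of $(\tilde y,Z)$ is $g(y,Z)\,dy\,\PP(dZ)$, where
\begin{equation}\label{g}
g=c_J\,\phi_\Sigma(\Lambda(y,T^0)),\qquad c_J=\frac{|\det J|}{2N}=2n^2\beta^2k(a\sigma^2+b\beta^2)D_* .
\end{equation}
Here $c_J$ is the Jacobian of the affine map $y\mapsto\Lambda(y,T^0)$, by Schur's formula, and its value comes from Lemma \ref{jac}. Since $u_ie_i=bu_i^2-\sigma u_iG_i$, Lemma \ref{scalar} gives
\begin{equation}\label{Sig}
t^T\Sigma t\ge c\{k(t_1+bt_2)^2+Nt_2^2+kt_3^2\}\ge cL^{-2}k\|t\|^2 .
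\end{equation}
In particular $\det\Sigma\ge ck^2N$. As $c_J\prec nkN$, we have $g\le n^2$.

Divide the rows of $J$ by the square roots of $(N,n,N,k)$, and its columns by the square roots of $(N,k,n,N)$. By Lemma \ref{deriv}(a) and $k\prec N\le K^2n$, the resulting entries are $O_\prec(1)$. By Lemma \ref{jac}, the absolute determinant is at least $c$. The inverse is therefore $O_\prec(1)$. Further, $\Delta_c\prec(\sqrt k,\sqrt N,\sqrt k)$ by Lemma \ref{deriv}(c), and the diagonal of $\Sigma$ is $O_\prec(n,N,k)$. Hence, with probability $1-Cn^{-10}$, $\tilde y$ lies in a deterministic box
\begin{equation}\label{box}
y_b\prec k^{-1/2},\qquad y_\beta\prec n^{-1/2},\qquad y_a\prec N^{-1/2}.
\end{equation}

Let $\mathcal E$ be the set of $(y,Z)$ such that $y$ is in this box, $\|\Sigma^{-1/2}\Lambda(y,T^0)\|\le L$, and the bounds of Lemma \ref{deriv}(c,d) for the estimation model hold. For each $y$ in the box, those bounds fail with probability at most $Cn^{-10}$. Since $g\le n^2$ and the box has volume at most one, $\Pi(\mathcal E)\ge1-C/n$. On $\mathcal E$,
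\begin{equation}\label{T}
T-T^0\prec(1,1,k^{1/4}),\qquad T\prec(\sqrt k,\sqrt N,\sqrt k),
\end{equation}
and $(\sigma_h,b_y,\beta_y,a_y)$ is nearby.

\emph{Step 2: a lower bound for the true law.} In \eqref{law}, call the two mixing variables $a_y,b_y$, write $\beta_u=\beta_y$, and put $Z=(v+a_yh)/\beta_y$. Keep only the part of the integral where $(y,Z)\in\mathcal E$ and the event $\mathcal G$ of Lemma \ref{llt} holds.

On this part, $d$ and the six sums in Lemma \ref{deriv}(d) are $O_\prec(k)$, and are within $O_\prec(\sqrt k)$ of their means at the solution. The means of the denominators $\|u_I\|^2$ and $\|h_S\|^2$ are at least $ck/L^2$. Also $\sigma_h/\sigma$ and $\beta_u/\beta$ are $1+O_\prec(k^{-1/2})$, and
$m=b\beta/\sigma-a\sigma/\beta+O_\prec(k^{-1/2})\prec1$.
Substitution in \eqref{D} and Lemma \ref{jac} give $D=D_*(1+O_\prec(k^{-1/2}))$.

After this replacement, the integrand is $1_{\mathcal G}R_{\sigma_h,b_y}$ times a function that depends on the residual variables only through $\|u\|^2$. Since $dw=dH\,dt/\|u\|$ on the hyperplanes $\{u\cdot e=t\}$, the inner integrals in \eqref{law} disintegrate the residual model with respect to $u\cdot e$. So the lower bound of Lemma \ref{llt} applies, for each value of $(\sigma_h,b_y,d)$, at almost every $t$.

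The exceptional values of $t$ do not matter. For a fixed sign pattern with $d\ge2$, the gradients of $\|h\|^2$ and $h\cdot v$ in $x_S$ are $2h_S$ and $v_S$, which are linearly independent almost everywhere. Thus the preimage of a null set under $(\|h\|^2,h\cdot v)$ is $\mathfrak c$-null.

Now $d(\|u\|^2)\,da_y\,db_y=2n\beta_y^2a_yb_y\,dy$, and $Q_{\beta_y,a_y}d\mathfrak c$ is the law of $X(y,Z)$. The prefactors multiply to $c_J(1+O_\prec(k^{-1/2}))$, with the \emph{same} constant $c_J$ as in \eqref{g}. Consequently the law of $(\hat x,\hat v)$ dominates the image under $X$ of $g_1\,dy\,\PP(dZ)$, where
\begin{gather*}
g_1=1_{\mathcal E}\,(1-\epsilon_0)\,c_J\bigl[\phi_\Sigma(\Lambda')-\epsilon_0(\det\Sigma)^{-1/2}\bigr]_+,\qquad\epsilon_0=CL^Ck^{-1/2},\\
\Lambda'=(n\beta_y^2,\ h\cdot v,\ d)-m_r(\sigma_h,b_y).
\end{gather*}

\emph{Step 3: comparison.} On $\mathcal E$, $\log(\sigma_h/\sigma)=T_1/(2N)+O_\prec(1/N)$. Taylor's formula, Lemma \ref{deriv}(a), \eqref{box} and \eqref{T} yield
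\[
\Lambda'=\Lambda(y,T)+O_\prec(1)=\Lambda(y,T^0)+O_\prec(k^{1/4}).
\]
By \eqref{Sig}, $\|\Sigma^{-1/2}(\Lambda'-\Lambda(y,T^0))\|\prec k^{-1/4}$. The standard normal density is bounded and Lipschitz, so on $\mathcal E$
\[
g-g_1\le CL^Ck^{-1/4}\,c_J(\det\Sigma)^{-1/2}.
\]
For each $Z$, the section of $\mathcal E$ lies in an ellipsoid of volume $CL^3(\det\Sigma)^{1/2}/c_J$. Hence
\[
\iint\min(g,g_1)\,dy\,\PP(dZ)\ge1-CL^Ck^{-1/4}.
\]
The laws of $(\hat x,\hat v)$ and $(\tilde x,\tilde v)$ are probability measures, and both dominate the image of this measure. This proves the total variation bound. The remaining assertions follow from \eqref{box} and \eqref{T}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sparse}]
Put $\epsilon=k^{-1/4}+\sqrt{(s+k)/n}$. We may assume that $1/\epsilon$ exceeds a large fixed power of $L$. Since $h_j=0$ unless $x_{0,j}\ne0$ or $\zeta_j=1$, we have $N\prec s+k$, and so $\sigma+\sqrt\kappa\prec\epsilon$. We keep the notation of the last proof. The score and the information for $\log a$ at the solution are
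\[
\Xi=T_3-\frac{aT_2+a^2T_1}{\beta^2},\qquad\mathcal I=k+\frac{a^2N}{\beta^2}.
\]
We show that the randomization of $a$ leaves the estimation model almost invariant, and that the randomization of $\beta$ is too small to be seen in $x$.

\emph{Step 1: factorization of $g$.} By \eqref{odd}, the quantities in Lemma \ref{jac} satisfy $\mu_1=O(\kappa\sigma)$ and $\mu_2=\kappa(1+O(\sigma))$. Also $t_u\asymp\kappa$, $\nu_1^2\le t_h\nu_2$ and $\nu_2\prec\kappa$ there. Hence $D_*=1+O_\prec(\epsilon)$.

Let $l=(-\kappa/\beta^2,a/\beta^2,-1)$. At the solution, $l\cdot M_r=-a\sigma\beta^{-2}u\cdot G-|\xi|$. For one row, \eqref{rows} and \eqref{odd} give $\EE uG=a\sigma$, $\EE u^2(G^2-1)=\partial_\sigma\EE u^2=O(\sigma^2)$ and $\EE\xi uG=O(\kappa\sigma)$. Therefore $l^T\Sigma l=\mathcal I(1+O_\prec(\epsilon))$. Next,
\[
l\cdot m_r(\sigma',b')=n\bigl[a\beta^{-2}(b'-b)\,\EE u^2-(a\beta^{-2}\sigma'^2+b')\mk1\bigr],
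\]
where $\EE u^2$ and $\mk1$ are taken at $(\sigma',b')$. At the solution $\mk1=a$, $\partial_\sigma\mk1=O(\sigma)$ and $\partial_b\mk1=O(b)$, by \eqref{rules} and \eqref{odd}. Thus
\[
l\cdot\partial_\sigma m_r=-2Na^2/\beta^2+O(\sigma\mathcal I),\qquad l\cdot\partial_bm_r=O(\kappa\mathcal I),\qquad\partial_b\EE|\xi|=k(1+O(\kappa)).
\]
It follows that $l\cdot\Lambda(y,T)=-\Xi+O_\prec(\epsilon\sqrt N)$ on $\mathcal E$.

Change the second coordinate of $\Lambda(y,T)$ to obtain $\Lambda^*$ with $l\cdot\Lambda^*=-\Xi$. By \eqref{Sig}, $(\Sigma^{-1})_{22}\le C/N$. So $\|\Sigma^{-1/2}(\Lambda^*-\Lambda(y,T^0))\|\prec\epsilon$, and $g=c_J\phi_\Sigma(\Lambda^*)(1+O_\prec(\epsilon))$ on $\mathcal E$.

Factor $\phi_\Sigma(\Lambda^*)$ as $a/\beta^2$, times the density of $l\cdot\Delta_r$ at $-\Xi$, times the conditional density of $(\Delta_{r,1},\Delta_{r,3})$ at $(\Lambda^*_1,\Lambda^*_3)$. For fixed $T$, the map $(y_b,y_\beta)\mapsto(\Lambda^*_1,\Lambda^*_3)$ is affine, with absolute determinant $2n\beta^2k(1+O(\kappa))$. The conditional density times this determinant is a probability density $g_0(y_b,y_\beta\mid T)$. Since $c_J=2n\beta^4k\mathcal ID_*/a$ and $\Xi\prec\sqrt{\mathcal I}$, on $\mathcal E$ we obtain
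\begin{equation}\label{fact}
g=\sqrt{\mathcal I/2\pi}\;e^{-\Xi^2/2\mathcal I}\,g_0(y_b,y_\beta\mid T)\,(1+O_\prec(\epsilon)).
\end{equation}

\emph{Step 2: likelihood ratios.} Let $X^\circ$ consist of $x$ and of those $v_j$ with $x_{0,j}\ne0$. It determines $T$. Its density $Q^\circ_{\beta,a}$ is obtained from $Q_{\beta,a}$ by replacing each factor with $x_j=x_{0,j}=0$ by $\PP(|Z_1|\le\lambda/\beta)$. The first two $\partial_\beta$-derivatives of the logarithm of this factor are $O_\prec(\PP(|Z_1|>\lambda/\beta))$. At nearby parameters, $p\,\PP(|Z_1|>\lambda/\beta)\le\EE|\zeta|\le2k$. There are $O_\prec(s+k)$ other factors, and for each of them these derivatives are $O_\prec(1)$.

Under $Q_{\beta_y,a_y}$, the $\beta$-score of $X^\circ$ is thus a centered sum of independent terms with variance $O_\prec(s+k)$. It is $O_\prec(\sqrt{s+k})$, and the second derivative is $O_\prec(s+k)$. By \eqref{box}, $\log(Q^\circ_{\beta_y,a_y}/Q^\circ_{\beta,a_y})\prec\epsilon$. As $g\le n^2$, this holds with $\Pi$-probability $1-C/n$. Moreover, \eqref{stein} and \eqref{T} give, on $\mathcal E$,
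\[
\log\frac{Q^\circ_{\beta,a_y}}{Q^\circ_{\beta,a}}
=y_a|\zeta|-\frac{2(a_y-a)h\cdot v+(a_y^2-a^2)\|h\|^2}{2\beta^2}
=y_a\Xi-\frac{\mathcal Iy_a^2}{2}+O_\prec(N^{-1/2}).
\]

\emph{Step 3: conclusion.} Define a law $\Pi_0$ for $(y,X)$ as follows. Draw $X^\circ$ from $Q^\circ_{\beta,a}$. Draw $y_a\sim N(\Xi/\mathcal I,1/\mathcal I)$, and draw $(y_b,y_\beta)$ from $g_0(\cdot\mid T)$. Complete $X$ with its conditional law given $X^\circ$ under $Q_{\beta_y,a_y}$.

For fixed $y$ the map $Z\mapsto X$ is a bijection, so we may regard $\Pi$ as the law of $(y,X)$, with density $Q_{\beta_y,a_y}g$. By \eqref{fact}, Step 2 and completion of the square in $y_a$, the density ratio of $\Pi_0$ to $\Pi$ is $1+O_\prec(\epsilon)$ on a set of $\Pi$-probability $1-C/n$. The two laws are therefore within $O_\prec(\epsilon)$ in total variation. Under $\Pi_0$, the vector $x$ has the law of $\eta(x_0+\tau Z;\theta)$. Theorem \ref{main} completes the proof.
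\end{proof}

\begin{proof}[Proof of Corollary \ref{prop}]
Here $k,N,p\asymp n$, and $\lambda$ and all four parameters are of order one. Each coordinate contributes $O(1)$ to the variances and to the entries of $J$, because $|h_j|\le C(1+|Z_j|)$. By Lemma \ref{jac} and \eqref{Sig}, the matrices $J/n$ and $\Sigma/n$ are bounded and have bounded inverses. Given $Z$, the vector $\sqrt n(\tilde y_\beta,\tilde y_a)$ is therefore Gaussian, with a fixed covariance between $cI_2$ and $CI_2$. Its mean is a bounded linear function of $\Delta_c/\sqrt n$, which is bounded in $L^2$.

Let $P_y$ be the law of $x$ at $(\beta_y,a_y)$, with $y$ now two-dimensional. For small $y$, the logarithm of each factor of $Q_{\beta_y,a_y}/Q_{\beta,a}$ is at most $C\|y\|(1+Z_j^2)$ in absolute value, under either law. So both $\chi^2$-divergences are at most $C\|y\|^2$ per coordinate. Hence $P_{y_n}$ and $P_0$ are mutually contiguous whenever $y_n=O(n^{-1/2})$. For every $t\ge1$,
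\[
c_t\Bigl(\inf_{\sqrt n\|y\|\le1}P_y(E_n)-\frac C{t^2}\Bigr)\le\PP(\tilde x\in E_n)\le Ct^2\sup_{\sqrt n\|y\|\le t}P_y(E_n)+\frac C{t^2},
\]
with $c_t>0$. Together with Theorem \ref{main}, this proves (i).

For (ii), delete the summands indexed by $B$ from $\Delta_c$. This moves the conditional mean above by $O(\sqrt{q/n})$ in $L^2$, and so changes the law of $(Z,\tilde y_\beta,\tilde y_a)$ by $O(\sqrt{q/n})$ in total variation. The new parameters are independent of $Z_B$. By Pinsker's inequality, the $B$-marginals of $P_y$ and $P_0$ are within $C\sqrt q\,\|y\|$. Average over $y$ and apply Theorem \ref{main}.

For (iii), the Gaussian Poincar\'e inequality gives $\Var\psi(x_j^*,x_{0,j})\le C(1+x_{0,j}^2)$. The claim holds for $x^*$ by Chebyshev's inequality, and contiguity preserves tightness.
\end{proof}

\subsection{Proofs for Section \ref{sec:re}}

\begin{proof}[Proof of Corollary \ref{eff}]
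Lemmas \ref{exist}(ii) and \ref{scalar} give $\sigma\to0$ and $b\asymp\kappa\to0$. Thus $\beta\to\beta_0$, and \eqref{marked} gives $a\to\int_{\mathcal U}f(r(u))\,du=\int f\,d\rho'$. So $\tau^2\to V$ and $\theta^2/\alpha^2\to V$.

Eventually $|x_{0,j}|\ge\theta$ on the support, so $s/2\le k\le2s$, and the bound of Theorem \ref{sparse} tends to zero. Each support coordinate contributes $(\tau^2+\theta^2)(1+o(1))$ to $N$. The other coordinates contribute $O(s)$ in total. Since $\alpha\to\infty$, we have $N/(s\alpha^2)\to V$. Apply Theorem \ref{main}.
\end{proof}

\subsection{Auxiliary Results}\label{sec:aux}

We omit the index when discussing a single row. Let $\mathcal U$ be the interior of the range of $\partial\rho$, a bounded interval containing $0$. For all but countably many $u\in\mathcal U$, there is exactly one $r(u)$ with $u\in\partial\rho(r(u))$. By (R), $r(u)\to0$ as $u\to0$. On $\{\xi=1\}$, the pair $(u,G)$ has density
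\begin{equation}\label{marked}
b\,f(r(u)+bu-\sigma G)\,\phi(G),\qquad u\in\mathcal U .
\end{equation}
For a polynomial $P(u,G)$, put $\mk P=\EE[\xi P]/b$. This is bounded uniformly in $(\sigma,b)$. Since $f$ is Lipschitz,
\begin{equation}\label{odd}
\mk P=O(\sigma)\quad\text{whenever}\quad\textstyle\int P(u,G)\phi(G)\,dG=0\ \text{ for all }u.
\end{equation}
Change variables from $G$ to $w$ in \eqref{marked} and differentiate. This gives
\begin{equation}\label{rules}
\partial_\sigma\mk P=\mk{(G^2-1)P-GP_G},\qquad\partial_b\mk P=\frac b\sigma\mk{u(P_G-GP)},
\end{equation}
where $P_G$ is the ordinary partial derivative. Finally, \eqref{stein} and the identity $\PP(u>t)=\PP(W+\sigma G>r(t)+bt)$, valid for almost all $t\in\mathcal U$, give
\begin{equation}\label{rows}
\EE\xi=b\mk1,\quad\EE ue=b\,\EE u^2-\sigma^2\mk1,\quad\partial_\sigma\EE u^2=2\sigma\mk{uG},\quad\partial_b\EE u^2=-2b\mk{u^2}.
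\end{equation}

\begin{lemma}\label{scalar}
In (a)--(c), the parameters need not solve $F=0$.
\begin{itemize}
\item[(a)] If $\sigma,b\le C$, then $\EE u^2\asymp1$, and each of $\EE\xi$, $\EE\xi u^2$ and $\min_t\EE\xi(G-tu)^2$ is of order $b$.
\item[(b)] If $\sigma\le C$ and $\EE\xi\le1-c$, then $b\le C$, $\EE(1-\xi)u^2\ge c$ and $\Cov(u^2,uG,\xi)\succeq c\operatorname{diag}(b,1,b)$.
\item[(c)] Always $\EE\zeta_j\ge\PP(|Z_1|>\lambda/\beta)$. If $a,\beta\asymp1$, then $\EE\zeta_jh_j^2\ge c(1+\lambda)^{-2}\EE\zeta_j$.
\end{itemize}
In particular, under {\rm(S)}, $a,\beta,\tau\asymp1$, $b\asymp\kappa$, $k\le CL^2N$, $b/\sigma\prec1$ and $\log p\le CL^2$.
\end{lemma}

\begin{proof}
(a) The density \eqref{marked} is at most $Cb\phi(G)$. Since $f(0)>0$, it is at least $cb$ on a fixed square $[-c_1,c_1]^2$. This proves the three claims of order $b$. After decreasing $c_1$, the density $f(z-\sigma G)\phi(G)$ of $(z,G)$ is at least $c$ on the same square. If $z=r+bu\ge c_1/2$, then $r\ge c_1/4$ or $bu\ge c_1/4$, and in either case $u\ge c$. Hence $\EE u^2\ge c$, and also $\EE[u^2\Var(G\mid z)]\ge c$.

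(b) For every $t>0$,
\[
\PP(\xi=0)\le\PP(|z|>t)+\|f\|_\infty\{\Prox(t,b)-\Prox(-t,b)\}.
\]
The last term tends to zero as $b\to\infty$, so $b\le C$. On $\{\xi=0\}$, the variable $r$ has density at most $\|f\|_\infty$. Thus $\PP(\xi=0,|r|\ge c)\ge c$, which gives $\EE(1-\xi)u^2\ge c$.

Let $U=t_1u^2+t_2uG+t_3\xi$. The lower bound on \eqref{marked} gives $\Var U\ge cb(t_1^2+t_2^2)$. The conditional means of $u^2$ and $|uG|$ given $\xi$ are bounded, so
\[
\Var U\ge\Var\EE[U\mid\xi]\ge cb\,(|t_3|-C|t_1|-C|t_2|)_+^2 .
\]
Lastly, $\Var U\ge\EE\Var(U\mid z,\xi)=t_2^2\,\EE[u^2\Var(G\mid z)]\ge ct_2^2$. These three bounds give the claim.

(c) A centered interval has the largest Gaussian mass among its translates, which gives the first bound. For the second, assume by symmetry that $x_{0,j}\ge0$. The event $\{x_j>0\}$ has probability at least $\EE\zeta_j/2$, and equals $\{Z_j>t\}$ for some $t\le\lambda/\beta$. On it $h_j=\tau Z_j-\theta$, whose conditional density is at most $C(1+\lambda)$. Its conditional second moment is therefore at least $c(1+\lambda)^{-2}$.

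The final assertions follow from $a=\kappa/b$, $N\ge\sum_j\EE\zeta_jh_j^2$ and $p\,\PP(|Z_1|>\lambda/\beta)\le k\le n$.
\end{proof}

\begin{lemma}\label{deriv}
The following hold uniformly over nearby parameters.
\begin{itemize}
\item[(a)] The first and second derivatives of $m_r$ are $O_\prec(N,N,k)$, and those involving $\partial_b$ are $O_\prec(k)$. The first and second derivatives of $m_c$ are $O_\prec(k,N,k)$.
\item[(b)] $\Var(t\cdot M_r)=(1+O_\prec(k^{-1/2}))\,t^T\Sigma t$ for all $t\in\RR^3$.
\item[(c)] $\Delta_c\prec(\sqrt k,\sqrt N,\sqrt k)$. If $y_\beta,y_a\prec N^{-1/2}$, then $T-T^0\prec(1,1,k^{1/4})$, with $T,T^0$ as defined in the proof of Theorem \ref{main}.
\item[(d)] The sums $\|u_I\|^2$, $u_I\cdot e_I/\sigma$, $\|e_I\|^2/\sigma^2$, $\|h_S\|^2$, $h_S\cdot v_S$ and $\|v_S\|^2$ are within $O_\prec(\sqrt k)$ of their means at the solution, and those means are $O_\prec(k)$.
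\end{itemize}
\end{lemma}

\begin{proof}
We have $|h_j|\le CL(1+|Z_j|)$ and $\log p\le CL^2$. We may therefore truncate every $Z_j$ and $G_i$ at $CL$, at a cost $O(n^{-10})$ in all the probabilities and sums of moments below. All summands are then $O_\prec(1)$. By Bernstein's inequality, a centered sum of independent terms with variance at most $V$ is $O_\prec(1+\sqrt V)$.

(a) The claims for $m_r$ follow from \eqref{rules}, \eqref{rows} and $b/\sigma\prec1$. For the pure $\sigma$-derivatives of $\EE u^2$, we also apply \eqref{odd} to $uG$ and $u(G^3-2G)$.

The scores of the $j$th factor of $Q$ are $Z_j^2-1$ and $\zeta_j-h_jZ_j/\tau$, and their derivatives are again polynomials in $Z_j$ and $h_j/\tau$. So for a polynomial $P$, the sum $\sum_j\EE\zeta_jP(h_j,v_j,Z_j)$ and its first two derivatives are $O_\prec(1+\EE|\zeta|)$. Gronwall's inequality with $P=1$ gives $\EE|\zeta|\le2k$ at nearby parameters. Differentiation with $Z$ held fixed gives
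\begin{equation}\label{cols}
\partial_\beta\EE\|h\|^2=2\tau\sum_j\EE\zeta_jh_jZ_j,\qquad\partial_a\EE\|h\|^2=-2\sum_j\EE\zeta_jh_j^2 .
\end{equation}
These facts and \eqref{stein} prove the claims for $m_c$.

(b) By (a), Lemma \ref{scalar}(b) applies at nearby parameters. So $U=t\cdot(u^2,ue,\xi)$ has variance at least $cL^{-2}\kappa\|t\|^2\ge\|t\|^2/n$. A derivative of $\Var U$ is the mean of $(U-\EE U)^2$ times a score, and the scores are $G^2-1$ and $\xi-buG/\sigma$. By truncation, the derivatives of $\log\Var U$ are $O_\prec(1)$.

(c) The Gaussian Poincar\'e inequality gives
\[
\Var\|h\|^2\le4\tau^2\EE\|h_S\|^2\prec k,\qquad\Var(h\cdot v)\le\tau^2\lambda^2k+\beta^2N\prec N,
\]
and $\Var|\zeta|\le k$. This bounds $\Delta_c$.

By (a), the mean of $T-T^0$ is $O_\prec(1)$. With $Z$ fixed, $h_j^2$ and $h_jv_j$ are locally Lipschitz in $y$, with derivatives at most $C(\zeta_j+|h_j|)(L+|Z_j|)^2$. The first two coordinates of $T-T^0$ thus have variance $O_\prec(N(y_\beta^2+y_a^2))=O_\prec(1)$.

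The indicator $\zeta_j$ changes only if $\pm Z_j$ crosses $t_j^\pm=(\lambda\mp ax_{0,j})/\beta$. These thresholds have derivatives at most $C(L+|t_j^\pm|)$. By Mills' ratio and truncation, $\sum_j(L+|t_j^\pm|)\phi(t_j^\pm)\prec k$. The third coordinate therefore has variance $O_\prec(k/\sqrt N)=O_\prec(\sqrt k)$.

(d) Each summand is $\xi_i$ or $\zeta_j$ times a polynomial with coefficients $O_\prec(1)$. As in (a), the means of the sums, their derivatives and the variances are $O_\prec(k)$.
\end{proof}

For the next lemma, replace the sums in $t_u$ and $t_h$ by their means at the solution:
\begin{gather*}
t_u=\frac{\EE\xi u^2}{\beta^2},\quad\mu_1=\frac{\EE\xi uG}{\beta},\quad\mu_2=\EE\xi G^2,\quad\gamma_u=\frac{\mu_2-\mu_1^2/t_u}{\kappa},\\
t_h=\frac{\sum_j\EE\zeta_jh_j^2}{N},\quad\nu_1=\frac{\sum_j\EE\zeta_jh_jZ_j}{n\sigma},\quad\nu_2=\frac{\sum_j\EE\zeta_jZ_j^2}{n},\quad\gamma_h=\frac{\nu_2-\nu_1^2/t_h}{\kappa}.
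\end{gather*}

\begin{lemma}\label{jac}
In \eqref{D}, replace all sums by their means at the solution, replace $d$ and $d-1$ by $k$, and omit the term $(1-t_u)(1-t_h)/d$. The result is
\[
D_*=\frac{(t_u\nu_1-t_h\mu_1)^2}{\kappa t_ut_h}+(1-t_h+t_h\gamma_u)(1-t_u+t_u\gamma_h).
\]
It satisfies $c\le D_*$ and $|\det J|=4Nn^2\beta^2k(a\sigma^2+b\beta^2)D_*$. If $k\ge1$, then $D_*\prec1$.
\end{lemma}

\begin{proof}
Put $\bar a=a\sigma/\beta$ and $\bar b=b\beta/\sigma$, so that $\bar a\bar b=\kappa$. We have $e/\sigma=\bar b\,u/\beta-G$ and $v/\beta=Z-\bar a\,h/\sigma$. The replacement therefore gives $m=\bar b-\bar a$, $e_\perp^2=k\gamma_u$, $v_\perp^2=k\gamma_h$ and
\[
e_\parallel=\sqrt{n/t_u}\,(\bar bt_u-\mu_1),\qquad v_\parallel=\sqrt{n/t_h}\,(\nu_1-\bar at_h).
\]
This yields $D_*$. By Lemma \ref{scalar}, $D_*\ge\min(1,\gamma_u)(1-t_u)\ge c$. The upper bound follows from $\mu_1^2\le t_u\mu_2$, $\nu_1^2\le t_h\nu_2$ and $\mu_2,\nu_2\prec\kappa$.

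By \eqref{F3}, $F$ is a matrix times $F^\circ=(F_1,F_2,\EE|\xi|-nab,\EE|\zeta|-nab)$. At the solution $F^\circ=0$, and the matrix has determinant $(a\sigma^2+b\beta^2)/\kappa$. Divide the rows of the Jacobian of $F^\circ$ by $2N$, $2n\beta^2$, $k$ and $k$. By \eqref{rules}, \eqref{rows}, \eqref{cols} and the scores of $Q$, we obtain
\[
\begin{pmatrix}
-1&0&\nu_1/\bar a&-t_h\\
\mu_1/\bar b&-t_u&-1&0\\
\mu_2/\kappa-1&-\mu_1/\bar a&0&-1\\
0&-1&\nu_2/\kappa-1&-\nu_1/\bar b
\end{pmatrix}.
\]
Laplace expansion along the first two columns gives the determinant
\[
1+t_u\Bigl(\frac{\nu_2}\kappa-1\Bigr)+t_h\Bigl(\frac{\mu_2}\kappa-1\Bigr)-\frac{2\mu_1\nu_1}{\kappa}+t_ut_h(\gamma_u-1)(\gamma_h-1).
\]
Substituting $\mu_2=\kappa\gamma_u+\mu_1^2/t_u$ and $\nu_2=\kappa\gamma_h+\nu_1^2/t_h$ shows that this equals $D_*$. Restoring the factors gives $|\det J|$.
\end{proof}

\begin{lemma}\label{llt}
Let $\mathcal G$ be the event that the first three sums in Lemma \ref{deriv}(d) are within $L^{C_1}\sqrt k$ of their means at the solution, with $C_1$ a large constant. For nearby $(\sigma',b')$, the measure $\PP_{\sigma',b'}(M_r\in\cdot\,,\ \mathcal G)$ on $\RR^2\times\mathbb Z$ dominates the measure with density
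\[
\Bigl[\phi_\Sigma\bigl(\cdot-m_r(\sigma',b')\bigr)-CL^Ck^{-1/2}(\det\Sigma)^{-1/2}\Bigr]_+ .
\]
\end{lemma}

\begin{proof}
We first consider the sum of $n$ copies of $U=(u^2,uG,\xi)$. Let $\Gamma=\Cov U$, and let $\chi$ be the characteristic function of $U-\EE U$. By the lower bound on \eqref{marked}, we can label each row \emph{special} independently with probability $c\kappa$, in such a way that a special row has $\xi=1$, $|G|\le c_1$, and $(u^2,uG)$ uniform on a fixed square. Let $\chi_0(t_1,t_2)$ be the characteristic function of this uniform law.

Restrict the law of the centered sum to the event that at least two rows are special. Its Fourier transform $\chi_n$ differs from $\chi^n$ by at most $Ce^{-ck}$. We split $\RR^2\times[-\pi,\pi]$ into three regions, choosing first $c_2$ and then $c_3$ small.

\emph{Region $\|t\|\le c_2$.} Lemma \ref{scalar}(b) gives $t_2^2\le Ct^T\Gamma t$, and hence $\Var(t_1u^2+t_3\xi)\le Ct^T\Gamma t$. Since $u^2$ and $\xi$ are bounded, $\EE|t\cdot(U-\EE U)|^3\le C\|t\|\,t^T\Gamma t$. With $q=nt^T\Gamma t\ge ck\|t\|^2$, Taylor expansion of $\log\chi$ gives
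\[
|\chi(t)^n-e^{-q/2}|\le Ck^{-1/2}q^{3/2}e^{-q/4}.
\]
The integral of this bound is at most $Ck^{-1/2}\det(n\Gamma)^{-1/2}$.

\emph{Region $\|t\|>c_2$, $\|(t_1,t_2)\|\le c_3$.} Here $|t_3|\ge c_2/2$. The two conditional characteristic functions of $(u^2,uG)$ given $\xi$ are within $Cc_3$ of one. Hence
\[
1-|\chi|^2\ge2\Var(\xi)(1-\cos t_3-Cc_3)\ge c\kappa,
\]
and this region contributes $O(e^{-ck})$.

\emph{Region $\|t\|>c_2$, $\|(t_1,t_2)\|>c_3$.} Here $|\chi_0|\le1-c$. Summing over the number of special rows gives $|\chi_n|\le Ck^2e^{-ck}|\chi_0|^2$, and $\chi_0$ is square integrable.

The Gaussian transform is also exponentially small outside the first region. Since $k$ exceeds a large power of $\log n$, Fourier inversion shows that the restricted law has a density within $Ck^{-1/2}\det(n\Gamma)^{-1/2}$ of the Gaussian density.

Suppose next that row $i$ is special and $\mathcal G$ fails. Row $i$ contributes $O_\prec(1)$ to the three sums. So the other rows violate one of the bounds with half the allowed deviation, which has probability at most $Cn^{-10}$, as in Lemma \ref{deriv}(d). Given those rows, the sum has a bounded density. Summing over $i$, the restriction to $\mathcal G$ lowers the density by at most $Cn^{-9}$. This is negligible, since $k^{-1/2}\det(n\Gamma)^{-1/2}\ge cn^{-2}$.

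Finally, pass from $uG$ to $ue=b'u^2-\sigma'uG$ by a linear change of variables. By Lemma \ref{deriv}(b), replacing the resulting covariance by $\Sigma$ changes the Gaussian density by $O_\prec(k^{-1/2}(\det\Sigma)^{-1/2})$, uniformly.
\end{proof}

\section*{References}
{\small\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Asgari, K., Montanari, A. and Saeed, B. (2025). Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953.
\item Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inform. Theory} 57.
\item Bayati, M. and Montanari, A. (2012). The LASSO risk for Gaussian matrices. \emph{IEEE Trans. Inform. Theory} 58.
\item Bellec, P. C. and Koriyama, T. (2023). Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254.
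\item Bellec, P. C. and Kuchibhotla, A. (2019). First order expansion of convex regularized estimators. \emph{NeurIPS} 32.
\item Bellec, P. C., Shen, Y. and Zhang, C.-H. (2022). Asymptotic normality of robust M-estimators with convex penalty. \emph{Electron. J. Stat.} 16.
\item Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. \emph{Ann. Statist.} 39.
\item Bradic, J. (2015). Robustness in sparse linear models: relative efficiency based on robust approximate message passing. arXiv:1507.08726.
\item Celentano, M., Montanari, A. and Wei, Y. (2023). The Lasso with general Gaussian designs with applications to hypothesis testing. \emph{Ann. Statist.} 51.
\item Donoho, D. and Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. \emph{Probab. Theory Related Fields} 166.
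\item El Karoui, N., Bean, D., Bickel, P., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. \emph{Proc. Natl. Acad. Sci. USA} 110.
\item Federer, H. (1969). \emph{Geometric Measure Theory}. Springer.
\item Han, Q. and Shen, Y. (2023). Universality of regularized regression estimators in high dimensions. \emph{Ann. Statist.} 51.
\item Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. \emph{Ann. Statist.} 1.
\item Javanmard, A. and Montanari, A. (2018). Debiasing the Lasso: optimal sample size for Gaussian designs. \emph{Ann. Statist.} 46.
\item Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46.
\item Louart, C. (2026). A central limit theorem for regularized M-estimators. arXiv:2608.15034.
\item Maillard, A., Ben Arous, G. and Biroli, G. (2020). Landscape complexity for the empirical risk of generalized linear models. arXiv:1912.02143.
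\item Miolane, L. and Montanari, A. (2021). The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. \emph{Ann. Statist.} 49.
\item Skovgaard, I. M. (1990). On the density of minimum contrast estimators. \emph{Ann. Statist.} 18.
\item Thrampoulidis, C., Abbasi, E. and Hassibi, B. (2018). Precise error analysis of regularized M-estimators in high dimensions. \emph{IEEE Trans. Inform. Theory} 64.
\item Zhang, T., Louart, C., Tiomoko, M. and Liao, Z. (2026). An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754.
\item Zhou, Q. (2014). Monte Carlo simulation for Lasso-type problems by estimator augmentation. \emph{J. Amer. Statist. Assoc.} 109.
\end{list}}

\end{document}
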